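# A Sharp Smoothness Threshold for Perturbed AdaGrad-Norm with Power-Law Memory on Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Global solutions of Heredia's integro-differential model of AdaGrad and RMSProp converge on smooth strongly convex objectives for every bounded completely monotone memory kernel. We study how much of this survives in discrete time for the kernels $(1+j)^{-p}$, $0<p<1$. The answer depends on the differentiability class of the objective, with critical exponent $r_*(p)=2+2/(2-p)\in(3,4)$. For $r<r_*$, we construct a strongly convex $C^r$ function of one variable, with condition number arbitrarily close to one, on which the algorithm fails to converge from almost every initial point. The construction also works when a random perturbation of order $k^{-3}$ is added at step $k$. For $r>r_*$, the perturbed algorithm converges almost surely on every smooth strongly convex $C^r$ objective, in every dimension and for every learning rate. Without the perturbation, we prove the same threshold for nearly quadratic objectives of one variable. The case $r=r_*$ remains open.

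## 1 Introduction

Consider the problem
$$\min_{\theta\in\mathbb R^n} f(\theta),$$
where $f$ is strongly convex and has a Lipschitz gradient. Adaptive methods divide the gradient step by the square root of a weighted sum of past squared gradients. AdaGrad [1] weights the whole past equally, whereas RMSProp [2] forgets it exponentially.

Heredia [3] places both methods in one family of integro-differential equations, indexed by a completely monotone kernel. Theorem 1 of [3] shows that global solutions converge to the minimizer for every kernel in the family and every learning rate. It needs no regularity beyond a Lipschitz gradient.

For the algorithms themselves, the two ends of the family are well studied. AdaGrad converges for every learning rate, and RMSProp with a large learning rate fails even on quadratics. We consider the power-law kernels $K_j=(1+j)^{-p}$, $0<p<1$, which lie between them. These kernels fade, like that of RMSProp, but are not summable, like that of AdaGrad. Convergence turns out to be governed by the regularity of the *third* derivative of $f$, with critical class $C^{r_*}$, where
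$$r_*=r_*(p):=2+\frac{2}{2-p}.$$

Our contributions are the following.

- **A counterexample below the threshold.** For every $r<r_*$ and every learning rate, there is a nearly quadratic $C^r$ objective on $\mathbb R$ on which the iterates fail to converge from almost every initial point. This holds for the deterministic algorithm and for the algorithm with vanishing random perturbations (Theorem 1).
- **Convergence above the threshold.** For $r>r_*$, the perturbed algorithm converges almost surely on every smooth strongly convex $C^r$ objective. The dimension, condition number, learning rate and initial point are arbitrary (Theorem 2).
- **Sharpness without perturbations.** For $r>r_*$, the deterministic algorithm converges from every initial point on one-dimensional $C^r$ objectives whose curvature varies by less than an explicit amount (Theorem 3). The counterexample can be chosen to satisfy the same curvature condition.

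The remaining sections are as follows.

**Sec. 2. Optimization Algorithms.** We recall the continuous model and define its discrete counterpart.

**Sec. 3. Theoretical Framework.** We prove general estimates and then treat the two sides of the threshold.

**Sec. 4. Conclusion.** We summarize the results and list the cases left open.

### 1.1 Notation

- **Gradients:** $g_k:=\nabla f(\theta_k)$ and $q_k:=\|g_k\|^2$, with the Euclidean norm.
- **Kernel:** $K_j:=(1+j)^{-p}$ and $S_N:=\sum_{j<N}K_j$. Thus $N^{1-p}\le S_N\le N^{1-p}/(1-p)$.
- **Smoothness classes:** for noninteger $r$, $f\in C^r$ means that the derivatives of order $\lfloor r\rfloor$ are locally Hölder continuous with exponent $r-\lfloor r\rfloor$.
- **Constants:** $c,C>0$ do not depend on the iteration index and may change from line to line. We write $u_+:=\max\{u,0\}$.

### 1.2 Related Work

**Continuous Models:** Differential equations for adaptive methods were analyzed in [4, 5]. The formulation with a general kernel, which is our starting point, is that of [3].

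**Permanent Memory:** Convergence guarantees for AdaGrad-Norm with an arbitrary learning rate appear in [6, 7]. Convergence of the iterates on smooth convex functions is proved in [8], and generalized smoothness is treated in [9].

**Exponential Memory:** With a large constant learning rate, RMSProp and Adam exhibit cycles and loss spikes, already on quadratics [10, 11]. Recent work studies these dynamics in detail [12, 13], including on non-quadratic losses [14]. The cause is that a summable memory vanishes along a convergent run, so the step size returns to an unstable value. This obstruction does not apply to the kernels considered here.

**Higher Derivatives and the Edge of Stability:** Adaptive methods tend to operate near the step size at which gradient descent loses stability [15]. In that regime, third and fourth derivatives affect the oscillations of gradient descent [16, 17]. For the heavy-ball method, on the other hand, additional regularity does not remove the known cycles [18]. We know of no earlier result in which last-iterate convergence of an adaptive method switches at a critical Hölder class.

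Two techniques below are borrowed. The comparison of two perturbed runs in Lemma 2 adapts the coupling argument of Jin et al. [19]. Choosing the objective at random to exclude exceptional trajectories follows the idea of prevalence [20].

## 2 Optimization Algorithms

### 2.1 Fundamentals of the Nonlocal Model

For a finite positive measure $\nu$ on $[0,\infty)$, let $K_\nu(t)=\int e^{-zt}\,d\nu(z)$. The model of [3] is
$$\dot\theta(t)=-\frac{\nabla f(\theta(t))}{\epsilon+\sqrt{M(t+\alpha)}},\qquad M(t)=\int_0^tK_\nu(t-u)\,\|\nabla f(\theta(u))\|^2\,du .$$
By [3, Theorem 1], if $f$ is smooth and strongly convex, every global classical solution satisfies $\|\theta(t)-\theta^*\|\le Ce^{-c\sqrt t}$.

Under the correspondence $t=\alpha k$, a gradient of age $j$ receives the weight $\alpha K_\nu(\alpha j)$. A point mass at $0$ gives AdaGrad, and a point mass elsewhere gives RMSProp up to a change of constants. The measure
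$$d\nu(z)=\frac{\alpha^{p-1}}{\Gamma(p)}z^{p-1}e^{-\alpha z}\,dz$$
gives the weights $K_j=(1+j)^{-p}$.

### 2.2 Fundamentals of Power-Law Memory

**Mathematical Formulation:** Fix $p\in(0,1)$, $\alpha,\epsilon>0$ and $\sigma\ge0$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on the unit ball of $\mathbb R^n$, and put
$$\eta(M):=\frac{\alpha}{\epsilon+\sqrt M},\qquad \sigma_k:=\frac{\sigma}{(k+1)^3}.$$

> **Algorithm 1 (AdaGrad-Norm with power-law memory).** Given $\theta_0$, for $k=0,1,\dots$:
> 1. Accumulate the memory: $M_k=\sum_{j=0}^kK_{k-j}\,q_j$.
> 2. Set the step size: $\eta_k=\eta(M_k)$.
> 3. Update the parameters: $\theta_{k+1}=\theta_k-\eta_kg_k+\sigma_k\xi_k$.

We call the algorithm *deterministic* if $\sigma=0$ and *perturbed* if $\sigma>0$.

The following heuristic, which is not used in the proofs, explains the value of $r_*$. Suppose that the iterates oscillate with amplitude $\rho$ at a marginally stable step size. The cubic part of $f$ cancels between the two sides of the minimizer. A term $|\theta|^{2+\gamma}$ does not cancel, and it doubles the amplitude in about $\rho^{-\gamma}$ steps. During this time the memory grows by about $\rho^{2-\gamma(1-p)}$. It can stop the growth only if this quantity exceeds $\rho^\gamma$, which means $2+\gamma>r_*$.

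## 3 Theoretical Framework for Discrete-Time Dynamics

### 3.1 General Assumptions

**Assumption 1.** The objective is of class $C^2$ and satisfies $mI\preceq\nabla^2f\preceq LI$ for some $0<m\le L$. Its minimizer is $\theta^*=0$.

This assumption is in force throughout. Let $A:=\nabla^2f(0)$, let $\lambda$ be its largest eigenvalue, and define the critical memory
$$M_*:=(\alpha\lambda/2-\epsilon)_+^2 .$$
Thus $\eta(M)\le2/\lambda$ if and only if $M\ge M_*$. We set $q_j=M_j=0$ for $j<0$. Since the kernel is nonincreasing,
$$M_k\le M_i+\sum_{i<j\le k}K_{k-j}\,q_j\qquad(i\le k).\tag{1}$$

**Lemma 1 (Bounded memory).** *There are constants $R$ and $\overline M>M_*$, independent of the perturbations, such that $\|\theta_k\|\le R$ and $M_k\le\overline M$ for all $k$. Consequently $\eta_k\ge\eta(\overline M)>0$,*
$$\sum_{k-N<j\le k}q_j\le\overline MN^p\qquad(N\ge1),\tag{2}$$
*and $\liminf_k q_k=0$.*

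*Proof.* If $\eta_k\le1/L$, then
$$\|\theta_{k+1}\|\le(1-m\eta_k)\|\theta_k\|+\sigma_k.\tag{3}$$
Otherwise $\|g_k\|\le\sqrt{M_k}<\alpha L$. Since $\eta_k\|g_k\|\le\alpha$, this gives $\|\theta_{k+1}\|\le\alpha L/m+\alpha+\sigma_k$. We may therefore take $R=\|\theta_0\|+\alpha L/m+\alpha+2\sigma$.

Suppose that $M_k=\max_{j\le k}M_j$, and let $i\in[-1,k]$ be the last index with $M_i<(\alpha L)^2$. For $i<j\le k$ we have $\eta_k\le\eta_j\le1/L$. Summing (3) gives $m\eta_k\sum_{i<j\le k}\|\theta_j\|\le2R$. Since $q_j\le L^2R\|\theta_j\|$, inequality (1) yields
$$M_k\le(\alpha L)^2+\frac{2L^2R^2}{m\alpha}\bigl(\epsilon+\sqrt{M_k}\bigr),$$
which bounds $M_k$. Finally, (2) follows from $K_j\ge N^{-p}$ for $j<N$, and it implies $\liminf q_k=0$ because $p<1$. ∎

**Lemma 2 (The perturbed memory is rarely subcritical).** *If $\sigma>0$, then almost surely*
$$\frac1k\sum_{j=0}^k(M_*-M_j)_+\to0.\tag{4}$$

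*Proof.* We may assume $M_*>0$. Fix $\delta\in(0,M_*/2)$ and a small $a\in(0,\delta]$. With $T_k=\lceil\log^2k\rceil$, consider the event
$$F_k:=\Bigl\{M_k\le M_*-2\delta,\quad \sum_{j=k}^{k+T_k}q_j\le a\Bigr\}.$$
On $F_k$, inequality (1) gives $M_j\le M_*-\delta$ for $k\le j\le k+T_k$. Let $\mathcal E$ be the eigenspace of $A$ for $\lambda$. There is $b>0$, independent of $a$ and $k$, such that for these $j$
$$\eta_j\lambda-1\ge1+b,\qquad \|(I-\eta_jA)|_{\mathcal E^\perp}\|\le\eta_j\lambda-1-b .$$

Consider two runs in $F_k$ whose perturbations differ only in $\xi_{k-1}$, by a multiple of a fixed unit vector of $\mathcal E$. Mark the second run by a tilde, and put $\Delta_j=\tilde\theta_j-\theta_j$. Since $\sqrt{M_j}$ is a weighted Euclidean norm of the past gradients,
$$|\tilde\eta_j-\eta_j|\le\frac{\alpha L}{\epsilon^2}\Bigl(\sum_{l=k}^j\|\Delta_l\|^2\Bigr)^{1/2}.$$
Both runs have gradients of norm at most $\sqrt a$ on the window. By continuity of the Hessian,
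$$\Delta_{j+1}=(I-\eta_jA)\Delta_j+E_j,\qquad \|E_j\|\le\omega(a)\Bigl(\sum_{l=k}^j\|\Delta_l\|^2\Bigr)^{1/2},$$
where $\omega(a)\to0$ as $a\to0$.

Write $\Delta_j=\Delta_j^\parallel+\Delta_j^\perp$ along $\mathcal E\oplus\mathcal E^\perp$, so that $\Delta_k^\perp=0$. We claim that, throughout the window,
$$\|\Delta^\perp_j\|\le\|\Delta^\parallel_j\|,\qquad \|\Delta^\parallel_{j+1}\|\ge(1+b/2)\|\Delta^\parallel_j\|.$$
If these relations hold up to time $j$, the sum bounding $E_j$ is dominated by a geometric series. Hence $\|E_j\|\le\frac b2\|\Delta_j^\parallel\|$, provided $a$ is small in terms of $b$. It follows that
$$\|\Delta_{j+1}^\perp\|\le(\eta_j\lambda-1-b/2)\|\Delta_j^\parallel\|\le\|\Delta_{j+1}^\parallel\|,$$
which closes the induction. In particular, $\|\Delta_k\|\le2R(1+b/2)^{-T_k}$.

By Fubini's theorem, $\mathbb P(F_k)\le Ck^3(1+b/2)^{-T_k}$. This is summable, so almost surely only finitely many $F_k$ occur. By (2), the number of $j\le k$ with $\sum_{l=j}^{j+T_j}q_l>a$ is $O(k^p\log^2k)$. Therefore $\{j:M_j\le M_*-2\delta\}$ has density zero. Letting $\delta\to0$ along a sequence proves (4). ∎

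### 3.2 Case I: Objectives Below the Threshold

In this subsection $n=1$, $\lambda=1$ and $\alpha>2\epsilon$. Thus $M_*>0$ and $\eta(M_*)=2$. Fix $\gamma$ with $1<\gamma<2/(2-p)$, and choose $\tau\in(\gamma,2)$ with $2-\tau(1-p)>\gamma$. The time scale $T(\rho):=\lceil\rho^{-\tau}\rceil$ then satisfies
$$\rho^\gamma T(\rho)\to\infty,\qquad \rho^2S_{T(\rho)+1}=o(\rho^\gamma)\qquad(\rho\to0).\tag{5}$$

**Definition 1 (A random objective).** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $(-1,1)$. For $i\ge1$ and $j\ge2$, put $\chi_{ij}(x)=\chi(2^ix-j)$. Let the $U_{ij}$ be uniform on $[0,1]$, independent of each other and of the perturbations. For $\kappa>0$, let $f$ be the even function with $f(0)=0$ and
$$f'(x)=x+\kappa x^{1+\gamma}\chi(x)+\kappa\sum_{i\ge1}\sum_{j\ge2}2^{-5i}U_{ij}\,\chi_{ij}(x),\qquad x\ge0 .$$

At any point, at most two terms of each level $i$ are nonzero. The series therefore converges uniformly together with its first four derivatives. It follows that $f\in C^{2+\gamma}$, $f''(0)=1$ and $|f''-1|\le C\kappa$, uniformly in $U$. We take $\kappa$ small enough that Assumption 1 holds.

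Level $i$ contributes at $x$ only if $2^{-i}<x$. Hence the secant slope $s(x):=f'(x)/x$ satisfies, uniformly in $U$,
$$s(x)=1+\kappa x^\gamma+O(x^4),\qquad s'(x)=\kappa\gamma x^{\gamma-1}+O(x^3)\qquad(x\downarrow0).\tag{6}$$
In particular, $s$ is increasing and at least $1$ near zero. With $x_k:=|\theta_k|$, the iteration reads
$$\theta_{k+1}=-\mu_k\theta_k+\sigma_k\xi_k,\qquad \mu_k:=\eta_ks(x_k)-1 .$$
By Lemma 1, the multipliers $\mu_k$ lie in a compact subset of $(-1,\infty)$.

We fix $\theta_0\ne0$. Probabilities refer jointly to $U$ and the perturbations.

**Lemma 3 (Nondegeneracy).** *Almost surely, $x_k>0$ for all $k$, and $x_k\to0$ implies $\sum_kq_k=\infty$.*

*Proof.* The first assertion is clear if $\sigma>0$. For $\sigma=0$, we show by induction that $x_0,\dots,x_k$ are almost surely positive and distinct.

If they are, some $\chi_{ij}$ equals $1$ at $x_k$ and vanishes at $x_0,\dots,x_{k-1}$. Changing $U_{ij}$ then leaves $\theta_0,\dots,\theta_k$ and $q_0,\dots,q_{k-1}$ unchanged. The step length $\eta_k|g_k|$ is strictly increasing in $|g_k|$, and hence in $U_{ij}$. Only finitely many values of $U_{ij}$ therefore give $x_{k+1}\in\{0,x_0,\dots,x_k\}$. A countable union over $(i,j)$ completes the induction.

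If $\sum q_k<\infty$, then $M_k\to0$. For $\sigma>0$ this contradicts Lemma 2. For $\sigma=0$ it gives $\mu_k\to\alpha/\epsilon-1>1$, which is incompatible with $0<x_k\to0$. ∎

**Definition 2 (Hot, fresh and stalled times).** A time $k\ge1$ is

- *hot* if $x_k\ge1/(2k)$ and $\eta_k\,s(x_k/2)\ge2$;
- *fresh* if $x_j\ge x_k+k^{-3}$ for all $j<k$;
- *stalled* if it is fresh, $k^{-1}\le x_k\le k^{-(1-p)/4}$, and
$$x_k/4\le x_t\le4x_k,\qquad 3/2\le\eta_t\le2\qquad\text{for }k\le t\le k+T(x_k).$$

At a hot time, the step size is unstable by a margin that the memory cannot remove quickly enough. At a stalled time, the run has reached a new amplitude and remains near it for a long period. We show that convergence requires infinitely many stalls, and then that stalls are very unlikely.

**Lemma 4 (Convergent runs stall).** *If $0<x_k\to0$ and $\sum_kq_k=\infty$, then infinitely many times are stalled.*

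*Proof.* All times considered below are large, so all later amplitudes are small.

If $\rho\ge1/(2k)$, then $\sigma_j\le8\sigma\rho^3=o(\rho^{1+\gamma})$ for $j\ge k$. Suppose also that $k\le i<t\le i+T(\rho)$ and that $x_l\le4\rho$ for $i\le l<t$. Then $x_t=O(\rho)$, and (1) and (5) give $M_t\le M_i+o(\rho^\gamma)$. Since $\eta(\cdot)$ is decreasing and is Lipschitz on $[M_*,\infty)$,
$$\eta_t\ge\min\{\eta_i,2\}-o(\rho^\gamma).\tag{7}$$

**(a) Only finitely many times are hot.** Let $k$ be hot, and put $\rho=x_k$. Up to and including the first time at which the amplitude reaches $2\rho$, and for at most $T(\rho)$ steps, (6) and (7) give
$$\eta_t\ge\frac2{s(\rho/2)}-o(\rho^\gamma)\ge\frac2{s(3\rho/4)}.$$
Whenever $x_t\ge\rho$ in this range, we have $\mu_t\ge1+c\rho^\gamma$ and hence $x_{t+1}\ge(1+c\rho^\gamma/2)x_t$. By (5), the amplitude reaches $2\rho$ at a time $k'\le k+T(\rho)$. The displayed inequality shows that $k'$ is hot. Repeating the argument contradicts $x_k\to0$.

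**(b) Eventually $x_k\ge1/k$.** This inequality holds infinitely often, because $\sum q_k=\infty$. If it also fails infinitely often, there are arbitrarily large $k$ with $x_k<1/k$ and $x_{k+1}\ge1/(k+1)$.

For such $k$ we have $|\mu_k|\ge1-O(1/k)$. As $\mu_k$ stays away from $-1$, this means $\mu_k\ge1-O(1/k)$. Also $s(x_k)=1+O(1/k)$, since $\gamma>1$. Hence $\eta_k\ge2-O(1/k)$, and $M_k\le M_*+C_1/k$ for a constant $C_1$.

Fix an integer $J>C_1/(pM_*)$. For $k\le j\le k+J$ we have $x_j=O(1/k)$, so $M_j\le M_*+O(1/k)$ and $\mu_j\ge1-O(1/k)$. Thus $x_{k+J}\ge1/(2k)$. Moreover, $K_{\ell+J}/K_\ell\le(1+J/(k+1))^{-p}$ for $\ell\le k$, and therefore
$$M_{k+J}\le\Bigl(1-\frac{pJ}k\Bigr)\Bigl(M_*+\frac{C_1}k\Bigr)+O(k^{-2})<M_* .$$
The time $k+J$ is then hot, contrary to (a).

**(c) Eventually $3/2\le\eta_k\le2$.** The upper bound follows from (a) and (b). On a stretch of times with $\eta_j<7/4$, we have $|\mu_j|\le1-c$. By (b), the perturbations are negligible relative to $x_j$, so $x_j$ decays geometrically. Again by (b), every such stretch is finite. The sum of the $q_j$ over a stretch tends to zero as its starting time grows. Inequality (1) now gives $\liminf\eta_k\ge7/4$.

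**(d) For large $k$, $x_t\le4x_k$ whenever $k\le t\le k+T(x_k)$.** Put $\rho=x_k$, and suppose that $t$ is the first violation. Let $i\in[k,t)$ be the last time with $x_i\le\rho$. Since $x_{i+1}>\rho$ and $\mu_i>0$, we get $\eta_is(\rho)\ge2-o(\rho^\gamma)$. By (6) and (7), $\eta_t\ge2/s(2\rho)$. As $x_t>4\rho$, the time $t$ is hot, a contradiction.

**(e) Conclusion.** Consider the record $\min_{j\le k}x_j$. It tends to zero, and by (b) it is at least $1/k$ for large $k$. The non-fresh times after $k$ lower it by at most $\sum_{j>k}j^{-3}\le k^{-2}$ in total. There are therefore infinitely many fresh times. At a fresh time, (2) gives $kx_k^2\le Ck^p$, so $x_k\le k^{-(1-p)/4}$ if $k$ is large.

Suppose that no large time is stalled. By (b)–(d), each large fresh time $k$ is followed within $T(x_k)$ steps by an amplitude below $x_k/4$. Hence there is a fresh time $k'\in(k,k+T(x_k)]$ with
$$x_{k'}\le x_k/4+k^{-2}\le x_k/2 .$$
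By (d), $\sum_{k\le l<k'}x_l^2\le32x_k^{2-\tau}$. Since $\tau<2$, iterating this step gives $\sum q_l<\infty$, a contradiction. ∎

**Lemma 5 (Stalls are improbable).** *Almost surely, only finitely many times are stalled.*

*Proof.* Let $k$ be large, and choose $i$ with $k^{-3}/4<2^{-i}\le k^{-3}/2$. If $k$ is stalled and $j$ is an integer nearest to $2^ix_k$, then $2\le j\le4k^3$ and
$$\chi_{ij}(x_k)=1,\qquad \chi_{ij}(x_l)=0\quad(l<k).$$
For each $j$, let $F_{k,j}$ be the event that $k$ is stalled and these equalities hold.

Fix all random variables except $U_{ij}$, and suppose that two values $u<\tilde u$ both produce $F_{k,j}$. Mark the second run by a tilde. The runs have the same iterates up to time $k$ and the same gradients before time $k$. Put $\rho=x_k$ and $T=T(\rho)$.

On $[k,k+T]$, the multipliers of both runs are at least $1/2$ and the perturbations are at most $\sigma\rho^3$. The signs of the iterates therefore alternate in both runs, and
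$$x_{t+1}=\mu_tx_t+e_t,\qquad \tilde x_{t+1}=\tilde\mu_t\tilde x_t+e_t,\qquad |e_t|\le\sigma\rho^3,$$
with the same $e_t$. Define
$$d_t:=\tilde x_t/x_t-1,\qquad v_t:=\tilde s(\tilde x_t)-s(x_t).$$
Direct computation gives
$$d_{t+1}-d_t=\frac{\bigl[\tilde\eta_tv_t+(\tilde\eta_t-\eta_t)s(x_t)\bigr]\tilde x_t-e_td_t}{x_{t+1}}.\tag{8}$$
If $d_t\ge0$, then $\tilde s\ge s$ and (6) imply
$$v_t\ge c_1\rho^\gamma d_t\ge0,\qquad 0\le\tilde q_t-q_t\le C\rho^2(d_t+v_t).\tag{9}$$

We prove by induction that
$$d_{t+1}-d_t\ge v_t/16\qquad(k\le t<k+T).\tag{10}$$
Assume that (10) holds at the times before $t$. Since $d_k=0$, it follows from (9) that $d$ is nonnegative and nondecreasing up to time $t$, and that $d_l+v_l\le17d_t$ for $k\le l<t$. By (5) and (9),
$$|\tilde M_t-M_t|\le C\rho^2\bigl(v_t+S_{T+1}d_t\bigr)\le o(1)\,v_t,\qquad |e_t|d_t\le o(1)\,\rho v_t .$$
Here $o(1)\to0$ as $k\to\infty$, uniformly in $t$ and in the runs. Both memories are at least $M_*$, so $|\tilde\eta_t-\eta_t|\le o(1)v_t$ as well. Substituting in (8), with $\tilde\eta_t\ge3/2$ and $\tilde x_t/x_{t+1}\ge1/16$, proves (10).

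At the first step, $v_k=\kappa2^{-5i}(\tilde u-u)/\rho\ge ck^{-15}(\tilde u-u)$. By (9) and (10),
$$15\ge d_{k+T}\ge\Bigl(1+\frac{c_1\rho^\gamma}{16}\Bigr)^{T-1}\frac{v_k}{16}.$$
Since $\rho\le k^{-(1-p)/4}$, we conclude that
$$\tilde u-u\le Ck^{15}\exp\bigl(-ck^{(\tau-\gamma)(1-p)/4}\bigr).$$
The right side therefore bounds $\mathbb P(F_{k,j})$. It is summable over $j\le4k^3$ and over $k$, and the Borel–Cantelli lemma applies. ∎

**Theorem 1 (Nonconvergence below the threshold).** *Let $0<p<1$, $2\le r<r_*(p)$, $\alpha,\epsilon>0$ and $\sigma\ge0$. For every $\lambda>2\epsilon/\alpha$ and $\zeta\in(0,1)$, there is an even function $f\in C^r(\mathbb R)$ with*
$$f''(0)=\lambda,\qquad (1-\zeta)\lambda\le f''\le(1+\zeta)\lambda,$$
*such that, for Lebesgue-almost every $\theta_0$, Algorithm 1 satisfies*
$$0=\liminf_{k\to\infty}|\theta_k|<\limsup_{k\to\infty}|\theta_k|.$$
*When $\sigma>0$, this holds almost surely.*

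*Proof.* Dividing both $f$ and $\epsilon$ by $\lambda$ leaves the iterates unchanged, so we may assume $\lambda=1$. Choose $\gamma\in(1,2/(2-p))$ with $2+\gamma\ge r$. Take $\kappa$ in Definition 1 small enough that $|f''-1|\le\zeta$.

For each $\theta_0\ne0$, Lemmas 3–5 show that the event $\theta_k\to0$ has probability zero. This event is jointly measurable in $(U,\theta_0,\xi)$. By Fubini's theorem, for almost every $U$ it has probability zero for almost every $\theta_0$. Fix such a $U$. The assertion about the lower limit is part of Lemma 1. ∎

The iterates thus approach the minimizer and leave it again infinitely often, and the height of the resulting loss spikes does not tend to zero. On the same objective, every global solution of the continuous model converges. Near the origin, the objective for $\lambda=1$ is $\theta^2/2+\kappa|\theta|^{2+\gamma}/(2+\gamma)$ plus a $C^5$ term. The random term serves only to exclude exceptional runs.

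### 3.3 Case II: Objectives Above the Threshold

We now assume that $f\in C^r$ with $r>r_*$. Since $r_*<4$, we have $f\in C^{2+\gamma}$ for some $\gamma$ with
$$1<\frac2{2-p}<\gamma<2.$$
The first lemma shows that the cubic part of $f$ is harmless when progress is measured by the gradient norm. The largest eigenvalue of $A$ may have any multiplicity.

**Lemma 6 (Cancellation of the cubic term).** *Fix $R,\eta_0>0$. There are $c,C>0$ such that, for $\|\theta\|\le R$, $\eta\in[\eta_0,2/\lambda]$ and $g=\nabla f(\theta)$,*
$$\|\nabla f(\theta-\eta g)\|^2\le\|g\|^2\bigl(1-c(2-\eta\lambda)+C\|g\|^\gamma\bigr).$$

*Proof.* Put $D=2I-\eta A$, so that $0\preceq(2-\eta\lambda)I\preceq D\preceq2I$. The new gradient is $g^+=g-\eta\overline Hg$, where
$$\overline H=\int_0^1\nabla^2f(\theta-t\eta g)\,dt=A+\nabla^3f(0)[\theta-\eta g/2]+O(\|g\|^\gamma).$$
Since $\theta=A^{-1}g+O(\|g\|^2)$, the midpoint of the step is
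$$\theta-\eta g/2=\tfrac12A^{-1}Dg+O(\|g\|^2).$$
Hence $g^+=(I-\eta A)g+O(\|g\|\|Dg\|+\|g\|^{1+\gamma})$. Using $(I-\eta A)^2=I-\eta AD\preceq I-\eta mD$, we obtain
$$\|g^+\|^2\le\|g\|^2-\eta m\langle Dg,g\rangle+C\|g\|^2\|Dg\|+C\|g\|^{2+\gamma}.$$
Now $\|Dg\|^2\le2\langle Dg,g\rangle$. By Young's inequality, the third term is at most $\frac12\eta m\langle Dg,g\rangle+C\|g\|^4$. The claim follows because $\gamma<2$ and $g$ is bounded. ∎

We next separate old memory from recent memory.

**Definition 3 (Background memory).** For $N\ge1$, define the background and the window average by
$$B_N(k):=\sum_{\ell\ge N}K_\ell\,q_{k-\ell},\qquad V_N(k):=\frac1N\sum_{k-N<j\le k}M_j .$$

The background is nonincreasing in $N$, and $M_j\ge B_N(k)$ for $k-N<j\le k$.

**Lemma 7 (The background is the average at most scales).** *For every $k$,*
$$\sum_{N\in\{1,2,4,\dots\}}\bigl(V_N(k)-B_N(k)\bigr)\le\Bigl(\frac4{1-p}+2\Bigr)\overline M .$$
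*In particular, among any $J$ distinct powers of two, one satisfies $V_N(k)-B_N(k)\le C/J$.*

*Proof.* Consider the coefficient of $q_{k-\ell}$ in $V_N(k)-B_N(k)$. If $\ell<2N$, it is at most
$$\frac{S_{\ell+1}}N\le\frac{\ell+1}{(1-p)N}K_\ell .$$
If $\ell\ge2N$, it is at most
$$K_{\ell-N}-K_\ell\le\frac{2N}{\ell+1}K_\ell .$$
Summing the two geometric series over $N$ gives at most $(4/(1-p)+2)K_\ell$. It remains to multiply by $q_{k-\ell}$ and sum over $\ell$. ∎

**Proposition 1 (A critical background prevents spikes).** *Let $f\in C^r$ with $r>r_*$, and let $\sigma\ge0$. If a run satisfies*
$$\liminf_{k\to\infty}B_N(k)\ge M_*\qquad\text{for every fixed }N,\tag{11}$$
*then $\theta_k\to0$.*

*Proof.* By (11), $\liminf M_k\ge M_*$, so $\eta_k-\min\{\eta_k,2/\lambda\}\to0$. Moreover,
$$2-\lambda\min\{\eta_k,2/\lambda\}\ge c(M_k-M_*)_+,$$
because $\eta'(M)\le-c$ on $(0,\overline M]$. Applying Lemma 6 with this truncated step size gives
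$$q_{k+1}\le q_k\bigl(1-c_2(M_k-M_*)_++C_2q_k^{\gamma/2}\bigr)+e_k,\qquad e_k\to0.\tag{12}$$

Fix a small $a>0$, and set $N=\lfloor a^{-\gamma/2}/(8C_2)\rfloor$. By Lemma 1 and (11), there is $k_0$ with $q_{k_0}<a/2$ such that, for all $k\ge k_0$,
$$e_k\le C_2a^{1+\gamma/2},\qquad B_N(k)\ge M_*-\tfrac a4N^{1-p}.$$

Suppose that $t>k_0$ is the first later time with $q_t\ge a$. By (12), each step between $k_0$ and $t$ raises $q$ by at most $2C_2a^{1+\gamma/2}\le a/(4N)$. Hence $t-k_0>N$, and $q_{t-1},\dots,q_{t-N}$ are all at least $a/2$. It follows that
$$M_{t-1}\ge B_N(t-1)+\tfrac a2S_N\ge M_*+\tfrac a4N^{1-p}.$$
Using (12) once more,
$$q_t-q_{t-1}\le-\tfrac{c_2}8a^2N^{1-p}+2C_2a^{1+\gamma/2}.$$
The first term has order $a^{2-\gamma(1-p)/2}$. It dominates the second for small $a$, because $\gamma(2-p)>2$. Thus $q_t<q_{t-1}<a$, a contradiction.

We conclude that $\limsup q_k\le a$ for every small $a$. ∎

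**Theorem 2 (Convergence above the threshold).** *Let $0<p<1$, and let $f\in C^r(\mathbb R^n)$ satisfy Assumption 1, with $r>r_*(p)$. For all $\alpha,\epsilon,\sigma>0$ and every $\theta_0$, Algorithm 1 converges almost surely to the minimizer. If $\alpha\lambda>2\epsilon$, then almost surely, for all large $k$,*
$$c\,k^{p-1}\le\frac1k\sum_{j=0}^k\|\nabla f(\theta_j)\|^2\le C\,k^{p-1}.$$

*Proof.* Consider a run satisfying (4), and fix $N$ and $J$. For large $k$, Lemma 7 provides a power of two $N'\in(2^{-J}k,k]$ with $V_{N'}(k)-B_{N'}(k)\le C/J$. By (4), $V_{N'}(k)\ge M_*-o(1)$. Since $N'\ge N$ for large $k$,
$$B_N(k)\ge B_{N'}(k)\ge M_*-C/J-o(1).$$
As $J$ is arbitrary, (11) holds, and Proposition 1 gives convergence.

The upper bound on the average is (2). The lower bound follows from
$$(M_*-o(1))\,k\le\sum_{j\le k}M_j\le S_{k+1}\sum_{j\le k}q_j .$$
This completes the proof. ∎

Theorems 1 and 2 identify $r_*$ as the threshold for the perturbed algorithm. They also show that the rate $e^{-c\sqrt t}$ of the continuous model does not carry over to that algorithm when $\alpha\lambda>2\epsilon$, however smooth the objective is.

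The perturbations were used only to establish (11). For one-dimensional, nearly quadratic objectives, they can be replaced by the following estimate, which prevents a step from landing exceptionally close to the minimizer.

**Lemma 8 (No near misses).** *Let $n=1$ and $\sigma=0$, and assume that*
$$144\,\alpha(L-m)^2\le\epsilon L.\tag{13}$$
*Then every run either converges to $0$ or satisfies $\liminf_k|\theta_{k+1}|/|\theta_k|>0$.*

*Proof.* Put $w=\epsilon/(\alpha L)$, $d=\sqrt w/6$, and
$$H_k:=\frac1{\eta_kL}=w+\frac{\sqrt{M_k}}{\alpha L}.$$
Condition (13) says that $m/L\ge1-d/2$.

If $w>1/2$, the step sizes lie in a compact subset of $(0,2/L)$ and the run converges. We may therefore assume $w\le1/2$, so that $d<1/8$. For the same reason, we may assume that $H_{k_0}\le1-d$ for some $k_0$.

We claim that $H_t\le1-2d/3$ for all $t\ge k_0$. Suppose that this holds before a time $t>k_0$, and let $k<t$ be the last index with $H:=H_k\le1-d$. For $k\le j<t$ we have $\eta_jm>1$, and therefore
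$$|g_{j+1}|\le(1/H_j-1)|g_j|.$$
For $k<j<t$, this factor is at most $d/(1-d)$. Also $|g_k|\le\sqrt{M_k}=\alpha L(H-w)$. Inequality (1) gives
$$H_t\le w+\Bigl(1-\frac wH\Bigr)\sqrt{\frac{H^2+(1-H)^2}{1-d^2/(1-d)^2}}\le1-\Bigl[H(1-H)+\frac{w(1-H)^2}H\Bigr]+\frac43d^2,$$
where we used $\sqrt{H^2+(1-H)^2}\le1-H(1-H)$.

If $H\ge1/2$, the bracket is at least $d(1-d)$. If $H\le1/2$, it is at least $H/2+w/(4H)\ge\sqrt{w/2}\ge d$. Thus $H_t\le1-d+\frac73d^2\le1-2d/3$, which proves the claim.

It follows that $|\theta_{t+1}|\ge(\eta_tm-1)|\theta_t|\ge\frac d6|\theta_t|$ for $t\ge k_0$. If some iterate is zero, the run converges trivially. ∎

**Theorem 3 (Deterministic convergence above the threshold).** *Let $0<p<1$ and $\sigma=0$, and let $f\in C^r(\mathbb R)$ satisfy Assumption 1, with $r>r_*(p)$. Every run with $\liminf_k|\theta_{k+1}|/|\theta_k|>0$ converges to the minimizer. In particular, under (13), Algorithm 1 converges from every initial point.*

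*Proof.* The last sentence follows from the preceding one and Lemma 8. If $M_*=0$, condition (11) is automatic. Assume therefore that $M_*>0$, and that $|\theta_{k+1}|\ge\mu|\theta_k|>0$ for $k\ge k_0$, where $\mu\in(0,1)$. Define
$$y_k:=\log|\theta_k|,\qquad \varphi(M):=\log\max\{\mu,\,|\lambda\eta(M)-1|\}.$$
The function $\varphi$ is $\frac12$-Hölder continuous on $[0,\overline M]$ and has the sign of $M_*-M$. For $k\ge k_0$,
$$y_{k+1}-y_k=\varphi(M_k)+O(|\theta_k|).\tag{14}$$
Averaging over a window, and using (2) and the Cauchy–Schwarz inequality, gives
$$\Bigl|\frac{y_{k+1}-y_{k+1-N}}N-\varphi(B_N(k))\Bigr|\le C\sqrt{V_N(k)-B_N(k)}+CN^{(p-1)/2}\tag{15}$$
whenever $k+1-N\ge k_0$.

**(a) Either the run converges or $y_k=o(k)$.** Fix $\delta>0$. Choose a small $\delta'>0$ with $\varphi\ge-\delta$ on $[0,M_*+2\delta']$. Then choose $\beta\in(0,\delta)$ with $\varphi<-2\beta$ on $[M_*+\delta',\overline M]$.

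Let $t=t(k)$ be the last maximizer of $y_j+\beta j$ over $k_0\le j\le k$. This index is nondecreasing in $k$. If it stays bounded, then $\theta_k\to0$. Assume therefore that $t\to\infty$.

By Lemma 7, there is a power of two $N$, bounded independently of $k$, for which the right side of (15) at time $t-1$ is at most $\beta$. Maximality gives $y_t-y_{t-N}\ge-\beta N$. Hence $\varphi(B_N(t-1))\ge-2\beta$, and so
$$B_N(t-1)<M_*+\delta'.$$

Maximality also gives $|\theta_j|\le Re^{-\beta(j-t)}$ for $t\le j\le k$. For these $j$,
$$M_j\le B_N(t-1)+\sum_{l=t-N}^jK_{j-l}\,q_l .$$
The last sum tends to zero as $j-t\to\infty$, uniformly in $k$. Thus $M_j\le M_*+2\delta'$ for all but a bounded number of $j\in[t,k]$. By (14),
$$y_k\ge y_t-\delta k-O(1)\ge y_{k_0}-2\delta k-O(1).$$
Since $\delta$ is arbitrary and $y_k\le\log R$, we obtain $y_k=o(k)$.

**(b) If $y_k=o(k)$, then (11) holds.** Fix $J$. For large $k$, Lemma 7 provides a power of two $N'\in(2^{-J-1}k,k/2]$ with $V_{N'}(k)-B_{N'}(k)\le C/J$. By (15),
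$$|\varphi(B_{N'}(k))|\le C/\sqrt J+o(1).$$
The continuous function $\varphi$ vanishes only at $M_*$, and $B_N(k)\ge B_{N'}(k)$ for fixed $N$ and large $k$. Letting $J\to\infty$ proves (11), and Proposition 1 completes the proof. ∎

For small $\zeta$, the objective of Theorem 1 satisfies (13). Within the class of one-dimensional objectives obeying (13), the deterministic algorithm therefore has the same threshold $r_*$ as the perturbed one.

## 4 Conclusion

The convergence theorem of [3] holds for every kernel in its family and needs only strong convexity and a Lipschitz gradient. For power-law kernels, we have determined how much additional smoothness its discrete counterpart requires.

Below $C^{2+2/(2-p)}$, there are nearly quadratic objectives on which almost every run fails to converge, with or without perturbations (Theorem 1). Above this class, the perturbed algorithm converges almost surely on all smooth strongly convex objectives (Theorem 2), and the deterministic algorithm converges on the one-dimensional objectives satisfying (13) (Theorem 3). In both settings, and for every $p\in(0,1)$, three continuous derivatives are insufficient and four are sufficient.

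We have not decided the borderline class $r=r_*$, the endpoint $p=1$, or convergence of the deterministic algorithm on general objectives above the threshold. Coordinatewise memory and momentum are also outside our analysis.
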